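# Near-Tight Adaptive Query Bounds for Tolerant Halfspace Testing and Complete Smoothing Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolerant testing asks for the error of the best model in a class without asking for the model itself. For halfspaces in dimension $d$, learning the model gives this error to accuracy $\varepsilon$ from $O(d/\varepsilon^2)$ examples. Under the Gaussian and uniform distributions, we know of no earlier lower bound beyond $\Omega(1/\varepsilon^2)$. We prove that every adaptive algorithm needs $\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-2+o(1)}$ membership queries. Thus, for $d\le\varepsilon^{-2}$, estimating the optimal error is as hard as learning up to a subpolynomial factor, and no dimension-free tester has exponent below four. The same bound holds for fitting a neuron with any non-quadratic activation and for complete black-box certification of Gaussian-smoothed classifiers. The main technical result is a lower bound for detecting a spike in an unbalanced third-order tensor from adaptive linear measurements, with no restriction on the number of rounds.

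## 1 Introduction

Many questions about a black-box classifier ask for a single number. In property testing and model selection, it is the smallest error of a simple model [BH18, KV18, DMN21]. In robustness certification, it is the worst score of a smoothed classifier near an input [CRK19, MKW+20]. In both cases, one hopes to compute the number with far fewer queries than it takes to find the optimizer.

We study this question for single-index models. Given query access to $f:\mathbb R^d\to\{\pm1\}$ and a family $\mathcal P$ of link functions, the task is to estimate
$$
\sup_{p\in\mathcal P,\ \|\theta\|=1}\ \mathbb E\big[f(Z)\,p(\langle\theta,Z\rangle)\big],\qquad Z\sim N(0,I_d),
$$
to additive accuracy $\varepsilon$. Threshold links give the distance from $f$ to halfspaces. Exponential links give the maximum of the Gaussian smoothing of $f$ over a ball.

Evaluating one candidate costs about $\varepsilon^{-2}$ queries, and learning the best candidate costs about $d\,\varepsilon^{-2}$. Where estimation lies between these rates has remained open. For the analogous problem of detecting an outlying eigenvalue of a matrix, adaptivity removes the gap entirely [NSW22]. We show that it does not do so here.

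**Contributions.**

- **A near-tight bound for tolerant halfspace testing.** Under the Gaussian measure and on the Boolean cube, estimating the distance to halfspaces requires $\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-2+o(1)}$ adaptive queries. This matches the cost of learning for $d\le\varepsilon^{-2}$.
- **The same bound for every non-quadratic link.** This covers ReLU and sigmoidal neurons. It also covers every complete black-box certifier for randomized smoothing, whatever derivative estimates or branching rules it uses.
- **An adaptive lower bound for spiked tensors.** For a suitable $a=n^{o(1)}$, detecting a spike that multiplies the spectral norm of an $a\times n\times n$ Gaussian tensor by any constant requires $n^{2-o(1)}$ adaptive linear measurements.

### 1.1 Related Work

**Testing and Distance Estimation.** Halfspaces can be tested, without tolerance, using $\mathrm{poly}(1/\varepsilon)$ queries [MORS10]. De, Mossel and Neeman [DMN21] gave a dimension-free tolerant tester under the Gaussian measure, with a query bound exponential in $\mathrm{poly}(1/\varepsilon)$. Estimation is known to be cheaper than learning for unions of intervals [BH18] and for certain linear models [KV18]. Nearly linear lower bounds in $d$ hold for distribution-free halfspace testing [CP22], where the adversary also chooses the distribution. Our distribution is fixed and known.

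**Randomized Smoothing.** The certificate of [CRK19] uses only the smoothed score at the input. Gradient information improves it [LKGF20, MKW+20], and derivatives of all orders determine the smoothed classifier exactly [MKW+20]. Levine et al. [LKGF20] ask what further information can be used efficiently. Our result bounds the cost of any approach that is complete up to a margin $\varepsilon$.

**Linear Measurements of Spiked Models.** The spiked tensor model is due to [MR14]. For $n\times n$ matrices, detecting a spike comparable to the noise requires $\Omega(n^2)$ nonadaptive measurements [LW16], whereas the power method needs only $O(n\log n)$. Adaptive lower bounds for matrices therefore concern the number of matrix–vector products or rounds [SER18, KW23].

Our proof borrows the Bethe Hessian [SKZ14], Gaussian assumed-density filtering [Opp98], PAC-Bayesian bounds for random matrices [CG17], and the supermartingale for symmetric increments of [dlP99]. It also uses the Rademacher–Menshov dyadic decomposition and a row–column splitting in the spirit of [LP91].

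## 2 Background and Problem Statement

Let $\gamma_d$ be the standard Gaussian measure. For vectors, matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product. The spectral norm is $\|\cdot\|_{\rm op}$. For a tensor, it is the largest inner product with a rank-one tensor of norm one.

For a compact set $\mathcal P\subset L^2(\gamma_1)$, define
$$
\mathrm{opt}_{\mathcal P}(f)=\max_{p\in\mathcal P,\ \|\theta\|=1}\mathbb E\big[f(Z)p(\langle\theta,Z\rangle)\big].
$$
An algorithm queries a measurable $f:\mathbb R^d\to\{\pm1\}$ at arbitrary, adaptively chosen points. It may use randomness and unlimited computation, and it must succeed with probability $2/3$.

The benchmark is the following standard consequence of uniform convergence (Appendix A.1).

**Proposition 1.** *Suppose that the links in $\mathcal P$ are monotone and that $\mathcal P$ is bounded in $L^r(\gamma_1)$ for every finite $r$. Then $d\,\varepsilon^{-2-o(1)}$ random examples suffice to estimate $\mathrm{opt}_{\mathcal P}(f)$ within $\varepsilon$. For halfspaces, $O(d/\varepsilon^2)$ examples suffice under any distribution.*

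Our goal is to show that adaptive queries cannot substantially improve on this rate when $d\le\varepsilon^{-2}$.

## 3 Adaptive Measurements of a Spiked Tensor

In this section, we introduce the detection problem behind the lower bound and put adaptive algorithms in a normal form.

### 3.1 The Spiked Model

Let $W\in\mathbb R^{a\times n\times n}$ have independent standard Gaussian entries. Independently, let $u$ be uniform on the unit sphere of $\mathbb R^a$, and let $v,w\sim N(0,I_n)$. For $\beta\ge1$, put $\kappa=\beta/\sqrt n$. The unknown tensor is $T=W+T^\star$, where
$$
T^\star=0\quad\text{(null)},\qquad T^\star=\kappa\,u\otimes v\otimes w\quad\text{(alternative)}.
$$
For large $\beta$, an algorithm that knew $u$ could contract $T$ with $u$ and run the power method. We will show that one sequence of measurements cannot do this for most $u$ at once.

### 3.2 Admissible Experiments

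An *admissible experiment* of length $Q$ and energy $\mathcal E$ chooses tensors $\varphi_t$ as functions of $\xi_1,\dots,\xi_{t-1}$ and observes
$$
\xi_t=\langle\varphi_t,T^\star\rangle+g_t,\qquad t=1,\dots,Q.
$$
Here the $g_t$ are independent standard Gaussians. For every transcript, we require
$$
\sum_t\langle\varphi_t,M\rangle^2\le\|M\|^2\ \text{ for all }M,\qquad \sum_t\|\varphi_t\|^2\le\mathcal E. \tag{1}
$$

**Lemma 2.** *An admissible experiment of length $Q$ and energy $\mathcal E$ can simulate any deterministic adaptive algorithm that makes either*

1. *at most $\min\{Q,\mathcal E\}$ exact measurements $\langle M_t,T\rangle$, or*
2. *at most $Q$ measurements $\langle M_t,T\rangle+G_t$, with independent $G_t\sim N(0,1)$ and $\sum_t\|M_t\|^2\le\mathcal E$.*

The proof is in Appendix A.2.

### 3.3 Parameters

Let $m\ge2$ and $h\ge h_0$ be integers, where $h_0$ is a sufficiently large absolute constant. Put
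$$
Q=2^{h-1},\qquad B=3\beta h^2,\qquad K=4B^{2m}.
$$
Throughout Section 4, we assume
$$
n\le Q,\qquad a\ge 2mB^4Q^{6/m},\qquad 1\le\mathcal E\le\frac{n^2}{aB^{64m}}. \tag{2}
$$

## 4 Estimation of the Likelihood Ratio

Fix an admissible experiment. Let $P_0$ be the law of its transcript under the null, and $P_u$ its law under the alternative given $u$. We bound $dP_u/dP_0$ from below using a Gaussian trial distribution for $s=(v,w)$. All calculations then take place under the null, where $u$ is independent of the transcript.

Write $\varphi_t^1,\dots,\varphi_t^a$ for the $n\times n$ slices of $\varphi_t$, and define
$$
\Phi_t^j=\begin{pmatrix}0&\varphi_t^j\\ (\varphi_t^j)^\top&0\end{pmatrix},\qquad \Phi_t(u)=\sum_ju_j\Phi_t^j.
$$
The signal in measurement $t$ is $\frac\kappa2s^\top\Phi_t(u)s$. Put $\zeta_t=\xi_t\mathbf 1\{|\xi_t|\le h\}$ and $X_t=\kappa\zeta_t\Phi_t(u)$. The trial covariance is defined by
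$$
S_0=I_{2n},\qquad S_t=S_{t-1}+S_{t-1}X_tS_{t-1}. \tag{3}
$$
Let $\tau$ be the first time at which $\|S_t\|_{\rm op}>K$, with $\tau=\infty$ if there is none. We freeze $S_t$ after time $\tau$. Let $\widetilde P_u$ be the version of $P_u$ in which the signal is set to zero for $t>\tau$.

The recursion (3) makes the leading terms of the variational bound cancel, leaving an error of order $\kappa^4\mathcal E$.

**Proposition 3.** *For every unit $u$, $\ \mathrm{KL}(P_0\|\widetilde P_u)\le Ch^2K^4\kappa^4\mathcal E$, where $C$ is an absolute constant.*

We defer the proof to Appendix A.4. It remains to show that the recursion is rarely stopped. To this end, we compare $S_t^{-1}$ with the Bethe-type Hessian
$$
H_t(u)=I-\sum_{r\le t}X_r+\sum_{r\le t}X_r^2 .
$$

**Proposition 4.** *Draw a transcript from $P_0$ and an independent uniform $u$. With probability at least $0.98$, $H_t(u)\succeq(2/K)I$ for all $t\le Q$.*

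**Proposition 5.** *In the same setting, $\tau=\infty$ with probability at least $0.97$.*

The proofs are in Appendices A.5 and A.6. Proposition 4 is the only step that needs $a$ to be large. Together, these results give our main technical theorem (Appendix A.7).

**Theorem 6.** *Under (2), the null and alternative transcript laws of every admissible experiment are within total variation distance $1/10$.*

## 5 Integration of Components: The Final Lower Bound

We now encode $T$ in a Boolean function so that each query is one weak measurement. Split the first $1+a+2n$ coordinates of $Z$ as $(z_0,x,y,z)$, and write $\hat x=x/\|x\|$.

> **Construction 1.**
> **Input:** a tensor $T$, numbers $\eta,L>0$ and $|b|\le\frac12$, and a continuous $\chi:\mathbb R\to[-1,1]$.
> 1. Set $M(Z)=\chi(z_0)\,\hat x\otimes\hat y\otimes\hat z$ and $F_T(Z)=\langle T,M(Z)\rangle$.
> 2. Partition $\mathbb R^d$ into a fine grid of cubes whose centers $c_i$ have no zero coordinate.
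> 3. For each cube, draw independent $G_i\sim N(0,1)$ and $U_i\sim\mathrm{Unif}[-1,1]$.
> 4. On cube $i$, set $f=\mathrm{sign}\big(b+(\eta F_T(c_i)+G_i)/L-U_i\big)$.

Appendix A.8 chooses the parameters and proves the following.

**Theorem 7.** *Let $\mathcal P\subset L^2(\gamma_1)$ be compact and contain a link that is not a polynomial of degree at most two. For every $\Gamma>1$, there are $C_1,\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, $|b|\le\frac12$, and*
$$
d\ge\Lambda:=\exp\Big(C_1\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).
$$
*Every adaptive algorithm that distinguishes $\mathrm{opt}_{\mathcal P}(f-b)\le\varepsilon$ from $\mathrm{opt}_{\mathcal P}(f-b)\ge\Gamma\varepsilon$ needs at least*
$$
\frac{\min\{d,\varepsilon^{-2}\}}{\Lambda\,\varepsilon^2} \tag{4}
$$
*queries in the worst case.*

The construction also works on the Boolean cube (Appendix A.9).

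**Theorem 8.** *The conclusion of Theorem 7 holds for $f:\{\pm1\}^d\to\{\pm1\}$, with $b=0$ and with $\mathrm{opt}_{\mathcal P}(f)$ replaced by the largest correlation of $f$ with a halfspace under the uniform distribution.*

## 6 Applications

We apply these bounds to three tasks. Note that $\Lambda=\varepsilon^{-o(1)}$.

**Corollary 9.** *For small $\varepsilon$ and $d\ge\Lambda$, each task below needs at least (4) adaptive queries. Its query complexity is $d\,\varepsilon^{-2\pm o(1)}$ for $\Lambda\le d\le\varepsilon^{-2}$, and at least $\varepsilon^{-4+o(1)}$ for $d\ge\varepsilon^{-2}$.*

1. *Estimating the distance from $f$ to halfspaces within $\varepsilon$, under $\gamma_d$ or on the Boolean cube.*
2. *Estimating $\min_{\|\theta\|=1}\mathbb E\big(f(Z)-p(\langle\theta,Z\rangle)\big)^2$ within $\varepsilon$, where $p$ is ReLU or $\tanh$.*
3. *For fixed $R>0$ and $g(x)=\mathbb Ef(x+Z)$, deciding whether $g\le-\varepsilon$ on the whole ball $\|x\|\le R$, or $g\ge\varepsilon$ somewhere in it.*

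*Proof.* In (1), take $\mathcal P=\{\mathrm{sign}(\cdot-t):t\in[-\infty,\infty]\}$, so that the distance is $(1-\mathrm{opt}_{\mathcal P}(f))/2$. In (2), the loss is $1+\|p\|_{L^2}^2-2\,\mathrm{opt}_{\{p\}}(f)$. Apply Theorems 7 and 8 with $b=0$ and $\Gamma=6$.

In (3), take $\mathcal P=\{t\mapsto e^{rt-r^2/2}:0\le r\le R\}$. A Gaussian change of measure gives $\mathrm{opt}_{\mathcal P}(f-b)=\max_{\|x\|\le R}g(x)-b$. Apply Theorem 7 with $b=-2\varepsilon$ and $\Gamma=3$.

Proposition 1 supplies all the upper bounds. ∎

## 7 Conclusion

For $d\le\varepsilon^{-2}$, adaptive queries estimate the optimal halfspace error no faster than random examples learn the halfspace, up to a subpolynomial factor. The same holds for single neurons and for complete certification of Gaussian smoothing. The common obstruction is a third-order spike that adaptive measurements cannot amplify.

**Limitations and Future Work.** For $d>\varepsilon^{-2}$, we prove only the lower bound. We do not know whether $\Lambda$ can be made polylogarithmic. Our hard functions have distance close to $1/2$ from halfspaces, and their smoothed scores are close to the decision threshold throughout the ball. Other instances may be much easier.

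## Appendix A: Proofs

### A.1 Proof of Proposition 1

By the VC inequality [Ver18, Ch. 8], $O(d/\alpha^2)$ examples estimate the correlations of $f$ with all open or closed halfspaces within $\alpha$, simultaneously and with probability $2/3$. This proves the second claim.

For the first, truncate each link to $[-M,M]$. This changes correlations by at most $\|p\|_{L^r}^r/M^{r-1}$, which is at most $\varepsilon/2$ for some $M=O_r(\varepsilon^{-1/(r-1)})$. The truncated link equals $\frac12\int_{-M}^M\mathrm{sign}(p-t)\,dt$, and each integrand defines a halfspace by monotonicity. Take $\alpha=\varepsilon/(2M)$ and $r$ arbitrarily large. ∎

### A.2 Proof of Lemma 2

In case 2, pad the sequence with $M_t=0$ to length $Q$. The vector $\mathbf G=(W,G_1,\dots,G_Q)$ is standard Gaussian. Measurement $t$ is the inner product of $\mathbf G+(T^\star,0)$ with $(M_t,e_t)$.

Apply Gram–Schmidt to the vectors $(M_t,e_t)$, obtaining orthonormal vectors $o_t$. Put $\xi_t=\langle o_t,\mathbf G+(T^\star,0)\rangle$. The two transcripts determine each other step by step. Given $T^\star$ and the past, the component of $\mathbf G$ orthogonal to $o_1,\dots,o_{t-1}$ is still standard Gaussian. Hence $\langle o_t,\mathbf G\rangle$ is a fresh $N(0,1)$ variable.

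Let $\varphi_t$ be the tensor block of $o_t$. Bessel's inequality gives the first part of (1). Let $J$ be the matrix with rows $(M_t,e_t)$. Since $JJ^\top\succeq I$,
$$
\sum_to_to_t^\top=J^\top(JJ^\top)^{-1}J\preceq J^\top J.
$$
Taking the trace of the tensor block gives $\sum_t\|\varphi_t\|^2\le\sum_t\|M_t\|^2$.

In case 1, discard linearly dependent measurements, orthonormalize the rest, and pad with $\varphi_t=0$. ∎

### A.3 Auxiliary Estimates

Put $\lambda=\sqrt{a\mathcal E}\ge1$ and $\delta=\kappa\sqrt\lambda$. By (2), $\delta^4\le\beta^4B^{-64m}\le B^{-60m}$. Since $4B^4\le K\le B^{3m}$,
$$
\kappa\le\delta\le K^{-5},\qquad \kappa^2\sqrt{\mathcal E}\le\delta^2. \tag{5}
$$
For any $2n\times2n$ matrices $M_1,\dots,M_a$, (1) gives
$$
\sum_t\Big(\sum_j\langle\Phi_t^j,M_j\rangle\Big)^2\le2\sum_j\|M_j\|^2,\qquad\sum_{t,j}\|\Phi_t^j\|^2\le2\mathcal E. \tag{6}
$$
Also $\|\varphi_t\|\le1$ by (1). Thus, for unit $u$,
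$$
\sum_t\langle\Phi_t(u),M\rangle^2\le2\|M\|^2,\qquad\sum_t\|\Phi_t(u)\|^2\le2\mathcal E,\qquad\|\Phi_t(u)\|_{\rm op}\le1. \tag{7}
$$
We will use the Gibbs inequality
$$
\log\mathbb E_\pi e^F\ge\mathbb E_\rho F-\mathrm{KL}(\rho\|\pi). \tag{8}
$$

The dyadic intervals of $\{1,\dots,Q\}$ form $h$ partitions. For a sequence $x_1,\dots,x_Q$ in a Euclidean space, put
$$
x_I=\sum_{t\in I}x_t,\qquad [x]^2=\sum_{I\text{ dyadic}}\|x_I\|^2.
$$

**Lemma 10.**

(a) *$\big|\sum_{r<t}\langle x_r,y_t\rangle\big|\le[x][y]$, and $\big|\sum_{r\le t}\langle x_r,y_t\rangle\big|\le2[x][y]$.*

(b) *Suppose $\sum_t\langle y_t,x\rangle^2\le c\|x\|^2$ for all $x$. Then, for any vector $x_0$ and indices $0\le k_t\le Q$,*
$$
\sum_t\langle y_t,x_0+x_1+\dots+x_{k_t}\rangle^2\le ch\big(\|x_0\|^2+[x]^2\big).
$$

(c) *If all $\langle x_r,x_t\rangle\ge0$, then $[x]^2\le h\|\sum_tx_t\|^2$. For martingale differences, $\mathbb E[x]^2=h\,\mathbb E\|\sum_tx_t\|^2$.*

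*Proof.* (a) Each pair $r<t$ lies in $I\times I'$ for exactly one pair of left and right dyadic siblings. Apply Cauchy–Schwarz to these pairs, and separately to the diagonal.

(b) Each prefix is a disjoint union of at most $h-1$ dyadic intervals. Hence the $t$-th term is at most $h\big(\langle y_t,x_0\rangle^2+\sum_I\langle y_t,x_I\rangle^2\big)$. Sum over $t$.

(c) Expand the squares within each partition. ∎

Finally, we record properties of (3). For $t\le\tau$, we have $S_t=S_{t-1}^{1/2}(I+Y_t)S_{t-1}^{1/2}$, where
$$
Y_t=S_{t-1}^{1/2}X_tS_{t-1}^{1/2},\qquad\|Y_t\|_{\rm op}\le\omega:=\kappa hK\le\tfrac12.
$$
Hence $0\prec S_t\preceq2KI$ for all $t$. Under $P_0$, the increments $\Delta_t=S_t-S_{t-1}$ are martingale differences, and (7) gives
$$
\sum_t\mathbb E\|\Delta_t\|^2\le2\kappa^2K^4\mathcal E,\qquad\|\Delta_t\|^2\le2\kappa^2h^2K^4. \tag{9}
$$

### A.4 Proof of Proposition 3

Write $\Phi_t=\Phi_t(u)\mathbf 1\{t\le\tau\}$. This matrix is determined by $\xi_1,\dots,\xi_{t-1}$, and (7) still holds. With $\mu_t=\frac\kappa2s^\top\Phi_ts$,
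$$
\frac{d\widetilde P_u}{dP_0}=\mathbb E_{s\sim N(0,I)}\exp\sum_t\big(\xi_t\mu_t-\tfrac12\mu_t^2\big).
$$
Apply (8) with $\rho=N(0,S)$, where $S=S_Q$:
$$
\begin{aligned}
-\log\frac{d\widetilde P_u}{dP_0}\le{}&\underbrace{\tfrac12(\operatorname{tr}S-2n-\log\det S)}_{\rm I}-\underbrace{\tfrac\kappa2\sum_t\xi_t\langle\Phi_t,S\rangle}_{\rm II}\\
&+\underbrace{\tfrac{\kappa^2}8\sum_t\langle\Phi_t,S\rangle^2}_{\rm III}+\underbrace{\tfrac{\kappa^2}4\sum_t\operatorname{tr}(\Phi_tS\Phi_tS)}_{\rm IV}.
\end{aligned}
$$
We take expectations under $P_0$. Put $\nu=\mathbb E\zeta_t^2=\mathbb E\xi_t\zeta_t$ and
$$
V=\kappa^2\sum_t\mathbb E\operatorname{tr}(\Phi_tS_{t-1}\Phi_tS_{t-1})\le2\kappa^2K^2\mathcal E.
$$

*Term I.* We have $\mathbb E\operatorname{tr}S=2n$ and $\log\det S=\sum_{t\le\tau}\operatorname{tr}\log(I+Y_t)$. For $|x|\le\frac12$, $-\log(1+x)\le-x+x^2/2-x^3/3+x^4$. The odd terms have mean zero, so
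$$
\mathbb E\,{\rm I}\le\nu V/4+3\kappa^4K^4\mathcal E.
$$

*Term II.* By the martingale property, $\mathbb E\,\xi_t\langle\Phi_t,S\rangle=\mathbb E\,\xi_t\langle\Phi_t,\Delta_t\rangle$. Thus $\mathbb E\,{\rm II}=\nu V/2$.

*Term III.* Since $\operatorname{tr}\Phi_t=0$, (7) and (9) give
$$
\mathbb E\,{\rm III}\le\tfrac{\kappa^2}4\mathbb E\|S-I\|^2\le\kappa^4K^4\mathcal E.
$$

*Term IV.* Expand $S=S_{t-1}+\sum_{r\ge t}\Delta_r$. The cross terms have mean zero, so
$$
\mathbb E\,{\rm IV}=V/4+\tfrac{\kappa^2}4\mathbb EJ,\qquad J=\sum_{t\le r}\operatorname{tr}(\Phi_t\Delta_r\Phi_t\Delta_r).
$$

The multiples of $V$ add up to $(1-\nu)V/4$. For $h\ge h_0$, the Gaussian tail bound gives $1-\nu\le1/Q\le\kappa^2$. Their total is therefore at most $\kappa^4K^2\mathcal E$. It remains to prove $\mathbb E|J|\le Ch^2K^4\kappa^2\mathcal E$.

Each summand of $J$ is the inner product of $\Phi_t\otimes\Phi_t$ with a fixed permutation of the four indices of $\Delta_r\otimes\Delta_r$. That permutation is an isometry. Parts (a) and (c) of Lemma 10, followed by (7), give
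$$
|J|\le2h\Big(\sum_{t,r}\langle\Phi_t,\Phi_r\rangle^2\Big)^{1/2}\Big(\sum_{t,r}\langle\Delta_t,\Delta_r\rangle^2\Big)^{1/2}\le4h\sqrt{\mathcal E}\Big(\sum_{t,r}\langle\Delta_t,\Delta_r\rangle^2\Big)^{1/2}. \tag{10}
$$

Fix $t$, put $M=\Delta_t$, and let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_t$. Then
$$
\mathbb E_t\sum_{r>t}\langle M,\Delta_r\rangle^2\le\kappa^2\,\mathbb E_t\sum_{r>t}\langle\Phi_r,S_{r-1}MS_{r-1}\rangle^2.
$$
Apply Lemma 10(b) with $x_0=S_tMS_t$, with $x_r=0$ for $1\le r\le t$, and with $x_r=S_rMS_r-S_{r-1}MS_{r-1}$ for $r>t$. We have $\|x_0\|\le4K^2\|M\|$. The identity
$$
S_kMS_k-S_iMS_i=(S_k-S_i)MS_k+S_iM(S_k-S_i)
$$
gives $\|x_I\|\le4K\|\sum_{r\in I,\,r>t}\Delta_rM\|$. By Lemma 10(c),
$$
\mathbb E_t[x]^2\le16K^2h\,\mathbb E_t\|(S-S_t)M\|^2\le64hK^4\|M\|^2.
$$
Hence $\mathbb E_t\sum_{r>t}\langle\Delta_t,\Delta_r\rangle^2\le160h^2K^4\kappa^2\|\Delta_t\|^2$. Summing over $t$ and using (9), also for the diagonal terms, yields
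$$
\mathbb E\sum_{t,r}\langle\Delta_t,\Delta_r\rangle^2\le Ch^2K^8\kappa^4\mathcal E.
$$
Substitute this into (10) and apply Jensen's inequality. ∎

### A.5 Proof of Proposition 4

We write $\sum_{r\le t}X_r=N+N^\top$ so that $H_t(u)\succeq(I-N)^\top(I-N)$ up to a small error. We then bound $(I-N)^{-1}$ for most $u$.

**Step 1: Splitting each measurement.** Define
$$
\Omega_t=\sum_{r\le t}\sum_j(\Phi_r^j)^2,\qquad R_t=\lambda(\lambda I+\Omega_t)^{-1},\qquad\Pi_t=I-R_t,
$$
$$
\Theta_t^j=\tfrac12\big(R_t\Phi_t^j+\Phi_t^j\Pi_t\big),\qquad\Theta_t=[\Theta_t^1,\dots,\Theta_t^a]\in\mathbb R^{2n\times2an}.
$$
These matrices are determined by $\xi_1,\dots,\xi_{t-1}$ and do not depend on $u$. They satisfy $\Theta_t^j+(\Theta_t^j)^\top=\Phi_t^j$.

For positive definite $E$ and $F$, one has $E^{-1}-F^{-1}\succeq F^{-1}(F-E)F^{-1}$. Telescoping gives $\sum_tR_t(\Omega_t-\Omega_{t-1})R_t\preceq\lambda I$.

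Next, $\Pi_t^2\preceq\Pi_t\preceq\Omega_Q/\lambda$. Decomposing $\Omega_Q$ into rank-one terms and using (6) gives
$$
\sum_{t,j}\Phi_t^j\Pi_t^2\Phi_t^j\preceq\frac{2a\operatorname{tr}\Omega_Q}{\lambda}I\preceq4\lambda I.
$$
Consequently, $\sum_t\Theta_t\Theta_t^\top\preceq\frac12(\lambda+4\lambda)I\preceq3\lambda I$.

Now let $M=[M_1,\dots,M_a]$ and $\pi_t=\Pi_t-\Pi_{t-1}\succeq0$. Then
$$
\langle\Theta_t,M\rangle=\sum_j\Big\langle\Phi_t^j,\ \tfrac12M_j+\tfrac12\sum_{r\le t}(M_j\pi_r-\pi_rM_j)\Big\rangle.
$$
Within each dyadic partition, $\sum_I\pi_I^2\preceq\sum_I\pi_I\preceq I$. The increments $x_r=\frac12(M_j\pi_r-\pi_rM_j)_{j\le a}$ thus satisfy $[x]^2\le h\|M\|^2$. Lemma 10(b) and (6) give $\sum_t\langle\Theta_t,M\rangle^2\le3h^2\|M\|^2$.

Put $A_t=\kappa\zeta_t\Theta_t$. Since $|\zeta_t|\le h$ and $\mathcal E\le\lambda^2$, every transcript satisfies
$$
\sum_tA_tA_t^\top\preceq3h^2\delta^2I,\qquad\sum_t\langle A_t,M\rangle^2\le3h^4\kappa^2\|M\|^2,\qquad\sum_t\|A_t\|^2\le2h^2\delta^2\lambda. \tag{11}
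$$
Summing the middle inequality over $M=e_iy^\top$, $i\le2n$, gives
$$
\sum_t\|A_ty\|^2\le6\beta^2h^4\|y\|^2. \tag{12}
$$

**Step 2: A bound with leading constant one.** Let $N_t=\sum_{r\le t}A_r$. The $\zeta_t$ are symmetric and $\cosh z\le e^{z^2/2}$. So, for fixed $x$ and $y$,
$$
\exp\Big(x^\top N_ty-\tfrac12\sum_{r\le t}(x^\top A_ry)^2\Big)
$$
is a nonnegative supermartingale starting at one. Average it over independent $x\sim N(0,\sigma_1^2I)$ and $y\sim N(0,\sigma_2^2I)$, where $\sigma_1^2=\lambda/\delta$ and $\sigma_2^2=1/\lambda$. By Ville's maximal inequality, the average stays below $100$ for all $t$ with probability at least $0.99$.

On this event, apply (8) with the same covariances and with means $\sigma_1^2x_0$ and $y_0$. Here $x_0$ is arbitrary and $\|y_0\|=1$. After multiplying by $2/\sigma_1^2$, we get
$$
\begin{aligned}
2x_0^\top N_ty_0\le{}&\sum_{r\le t}\Big(\|A_ry_0\|^2+\sigma_1^2(x_0^\top A_ry_0)^2+\sigma_1^2\sigma_2^2\|A_r^\top x_0\|^2+\sigma_2^2\|A_r\|^2\Big)\\
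&+\|x_0\|^2+\frac1{\sigma_1^2\sigma_2^2}+\frac{2\log100}{\sigma_1^2}\\
\le{}&\sum_{r\le t}\|A_ry_0\|^2+(1+6h^4\delta)\|x_0\|^2+13h^2\delta,
\end{aligned}
$$
where the last line uses (11). Choose $x_0=N_ty_0/(1+6h^4\delta)$ and use (12) and (5). For all $t$ and all unit $y_0$,
$$
\|N_ty_0\|^2\le\sum_{r\le t}\|A_ry_0\|^2+B^4\delta\le B^2. \tag{13}
$$

**Step 3: Factoring the Hessian.** Write $A_r(u)=\sum_ju_jA_r^j$ and $N_t(u)=\sum_ju_jN_t^j$ in terms of the $a$ blocks. Then $X_r=A_r(u)+A_r(u)^\top$ and $A_r(u)y=A_r(u\otimes y)$. Also, $\|A_r(u)^\top y\|\le\|A_r^\top y\|$.

For unit $y\in\mathbb R^{2n}$, Cauchy–Schwarz and (11)–(13) give
$$
\sum_{r\le t}\|X_ry\|^2\ge\sum_{r\le t}\|A_r(u)y\|^2-9\beta h^3\delta\ge\|N_t(u)y\|^2-2B^4\delta.
$$
Therefore
$$
y^\top H_t(u)y\ge\|(I-N_t(u))y\|^2-2B^4\delta. \tag{14}
$$

**Step 4: Averaging over $u$.** Fix a transcript satisfying (13). Then $\sum_jN_t^j(N_t^j)^\top\preceq B^2I$. For a word $\mathbf j\in\{1,\dots,a\}^m$, let $N_t^{\mathbf j}=N_t^{j_1}\cdots N_t^{j_m}$. Induction on the word length gives $\sum_{\mathbf j}\|N_t^{\mathbf j}\|^2\le2nB^{2m}$.

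Let $u'$ be an independent copy of $u$. The matrix $\mathbb E\,u^{\otimes m}(u^{\otimes m})^\top$ has squared Frobenius norm $\mathbb E\langle u,u'\rangle^{2m}\le(2m/a)^m$. Its spectral norm is thus at most $(2m/a)^{m/2}$. Expanding $N_t(u)^m$ into words and using (2),
$$
\mathbb E_u\|N_t(u)^m\|^2\le2n\,(2mB^4/a)^{m/2}\le2Q^{-2}.
$$
By Markov's inequality and a union bound, $\|N_t(u)^m\|_{\rm op}\le\frac12$ for all $t$, except with probability $8/Q\le0.01$. Since $\|N_t(u)\|_{\rm op}\le B$, we then have
$$
\|(I-N_t(u))^{-1}\|_{\rm op}\le2\sum_{i<m}B^i\le B^m.
$$
Now (14) and (5) give $H_t(u)\succeq(4/K-2B^4\delta)I\succeq(2/K)I$. ∎

### A.6 Proof of Proposition 5

By (9), Lemma 10(c) and Markov's inequality, $[\Delta]\le15\sqrt h\,\kappa K^2\sqrt{\mathcal E}$ with probability at least $0.99$. Assume this event and the event of Proposition 4. Suppose, for a contradiction, that $\tau=t\le Q$.

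For $|x|\le\omega$, we have $(1+x)^{-1}\ge1-x+(1-\omega)x^2$. Applying this to $Y_r$ gives
$$
S_r^{-1}\succeq S_{r-1}^{-1}-X_r+(1-\omega)X_rS_{r-1}X_r\qquad(r\le t).
$$
Fix a unit vector $y$ and put $V_r=X_ryy^\top X_r\mathbf 1\{r\le t\}$. Sum over $r$, write $S_{r-1}=I+\sum_{i<r}\Delta_i$, and use Lemma 10(a):
$$
y^\top S_t^{-1}y\ge y^\top H_t(u)y-\omega\sum_r\operatorname{tr}V_r-[\Delta][V].
$$
By (7), $\sum_rV_r\preceq2\kappa^2h^2I_{2n}$. Hence $\sum_r\operatorname{tr}V_r\le4\beta^2h^2$, and Lemma 10(c) gives $[V]\le3\beta\kappa h^{5/2}$. By (5), the two error terms total at most
$$
4\beta^2h^3K\delta+45\beta h^3K^2\delta^2\le K^3\delta\le1/K.
$$
Thus $S_t^{-1}\succeq I/K$, which contradicts $\|S_\tau\|_{\rm op}>K$. ∎

### A.7 Proof of Theorem 6

For fixed $u$, the event $\{\tau=\infty\}$ depends only on the transcript. The laws $P_u$ and $\widetilde P_u$ agree on its subsets. Hence
$$
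\mathrm{TV}(P_0,P_u)\le P_0(\tau<\infty)+\mathrm{TV}(P_0,\widetilde P_u).
$$
By Proposition 5, the first term has average at most $0.03$ over $u$. By Proposition 3, (5) and Pinsker's inequality, the second is $O(hK^2\delta^2)\le0.01$ for $h\ge h_0$. Convexity of total variation finishes the proof. ∎

### A.8 Proof of Theorem 7

All limits below are as $\varepsilon\to0$, with $\mathcal P$ and $\Gamma$ fixed.

**Step 1: Constants.** Choose $p^*\in\mathcal P$ and $k\ge3$ with $\mathbb E[p^*\mathrm{He}_k]\ne0$, where $\mathrm{He}_k$ is the monic Hermite polynomial. For independent standard Gaussians $s_0,\dots,s_3$, let $\bar s=\frac12\sum_is_i$ and
$$
r(s_0)=\mathbb E[s_1s_2s_3\,p^*(\bar s)\mid s_0].
$$
The Hermite generating function gives $\mathbb E[\mathrm{He}_{k-3}(s_0)s_1s_2s_3\mid\bar s]=2^{-k}\mathrm{He}_k(\bar s)$, so $r\neq0$. Choose a continuous $\chi:\mathbb R\to[-1,1]$ with $c:=\mathbb E[\chi r]>0$.

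Let $C_{\mathcal P}\ge1$ bound the $L^2$ norms of the links. There is an absolute constant $C_0\ge1$ such that, for $a\le n$ and $n$ large,
$$
\|W\|_{\rm op}\le C_0\sqrt n,\qquad n/2\le\|v\|\|w\|\le2n \tag{15}
$$
with probability at least $0.99$. The first inequality follows from a union bound over $1/6$-nets of the three spheres. Fix $\beta\ge1$ so that
$$
\frac{c(\beta/2-C_0)}{4C_0C_{\mathcal P}}\ge\Gamma+1.
$$

**Step 2: Parameters.** Let $L=\log(1/\varepsilon)$ and $D=\min\{d,\varepsilon^{-2}\}$. Let $Q$ be the least power of two that is at least $\varepsilon^{-4}$. This determines $h$ and $B$. Set
$$
m=\Big\lceil\sqrt{L/\log L}\Big\rceil,\quad a=\big\lceil2mB^4Q^{6/m}\big\rceil,\quad n=\Big\lfloor\frac D{L^2a}\Big\rfloor,\quad\eta=\frac{\varepsilon L\sqrt{an}}{2C_0C_{\mathcal P}},\quad\mathcal E=\frac{n^2}{aB^{64m}}.
$$
Both $a$ and $B^m$ are $\exp(O(\sqrt{L\log L}))$. We can therefore choose $C_1$ so that $\Lambda\ge4L^4a^3B^{64m}$. For small $\varepsilon$ we have $D\ge\Lambda$. It follows that (2) holds, and that
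$$
a\le n,\qquad1+a+2n\le d,\qquad\eta\le\varepsilon\sqrt D\le1,\qquad D^2/\Lambda\le\mathcal E. \tag{16}
$$

**Step 3: Removing the rounding.** Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put
$$
\bar f=\mathbb E_G\,\mathrm{clip}\big(b+(\eta F_T+G)/L\big),\qquad G\sim N(0,1).
$$
On cube $i$, $\mathbb E[f\mid T]=\bar f(c_i)$. As the mesh tends to zero, this piecewise constant function converges to $\bar f$ in $L^2(\gamma_d)$, by bounded convergence. For fixed $\phi\in L^2(\gamma_d)$, independence across cubes gives
$$
\mathrm{Var}\big(\mathbb E_Z[f\phi]\mid T\big)\le\|\phi\|_{L^2}^2\max_i\gamma_d(\text{cube }i)\longrightarrow0.
$$
The set $\mathcal K=\{p(\langle\theta,\cdot\rangle):p\in\mathcal P,\|\theta\|=1\}$ is compact in $L^2(\gamma_d)$, and $|f-\bar f|\le2$. Using a finite net of $\mathcal K$, we can fix a mesh for which
$$
\sup_{\phi\in\mathcal K}\big|\mathbb E_Z[(f-\bar f)\phi]\big|\le\varepsilon/4
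$$
with probability at least $0.99$ under each hypothesis.

On (15), $\|T\|_{\rm op}\le(C_0+2\beta)\sqrt n$. Given $(z_0,x,y)$, the variable $F_T$ is the inner product of $\hat z$ with a vector of at most this length. It is therefore subgaussian with parameter $O(1)$. Moreover,
$$
|\mathrm{clip}(b+t)-b-t|\le|t|\,\mathbf 1\{|t|>\tfrac12\}.
$$
Since $\eta\le1$, we obtain $\|\bar f-b-\eta F_T/L\|_{L^2}\le e^{-\Omega(L^2)}=o(\varepsilon)$. Thus, with probability at least $0.98$, both (15) and
$$
\big|\mathrm{opt}_{\mathcal P}(f-b)-(\eta/L)\,\mathrm{opt}_{\mathcal P}(F_T)\big|\le\varepsilon/2 \tag{17}
$$
hold.

**Step 4: The gap.** For $x\sim N(0,I_j)$, define $\psi_j(t)=\sqrt j\,\mathbb E[\hat x_1\mid x_1=t]$. Jensen's inequality gives $\|\psi_j\|_{L^2}\le1$ and
$$
\mathbb E(\psi_j(x_1)-x_1)^2\le\mathbb E(\|x\|-\sqrt j)^2/j\le2/j.
$$
Take unit vectors $u',v',w'$. Condition on $s_1=\langle u',x\rangle$, $s_2=\langle v',y\rangle$, $s_3=\langle w',z\rangle$, and on all coordinates outside the three blocks. By rotational symmetry, the conditional mean of $F_T$ is
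$$
\frac{\langle T,u'\otimes v'\otimes w'\rangle}{n\sqrt a}\,\chi(z_0)\,\psi_a(s_1)\psi_n(s_2)\psi_n(s_3). \tag{18}
$$

Under the null, fix any $\theta$ and choose $u',v',w'$ parallel to its three blocks. Then $\langle\theta,Z\rangle$ is a function of the conditioning variables. Cauchy–Schwarz and (15) give
$$
(\eta/L)\,\mathrm{opt}_{\mathcal P}(F_T)\le\frac{\eta C_0C_{\mathcal P}}{L\sqrt{an}}=\varepsilon/2.
$$

Under the alternative, take $\theta=\frac12(1,u,\hat v,\hat w,0,\dots,0)$ and the link $p^*$. By (15), $\langle T,u\otimes\hat v\otimes\hat w\rangle\ge(\beta/2-C_0)\sqrt n$. Since $a,n\to\infty$,
$$
\mathbb E\big[\chi(s_0)\psi_a(s_1)\psi_n(s_2)\psi_n(s_3)p^*(\bar s)\big]\longrightarrow c.
$$
For small $\varepsilon$, this expectation is at least $c/2$. Hence (18) and the choice of $\beta$ give $(\eta/L)\,\mathrm{opt}_{\mathcal P}(F_T)\ge(\Gamma+1)\varepsilon$.

By (17), each hypothesis produces a function on the required side of the gap with probability at least $0.98$.

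**Step 5: Indistinguishability.** Suppose an algorithm makes $q\le D/(\Lambda\varepsilon^2)$ queries. Fix its internal randomness and the $U_i$. Its first query in cube $i$ can be answered from the measurement $\langle\eta M(c_i),T\rangle+G_i$. Later queries in that cube repeat the answer.

We have $q\le Q$, and (16) bounds the total energy by $\eta^2q\le D^2/\Lambda\le\mathcal E$. By Lemma 2 and Theorem 6, the acceptance probabilities under the two hypotheses differ by at most $1/10$. This remains true after averaging over the fixed randomness. A correct algorithm would make them differ by at least $1/3-0.04$, a contradiction. ∎

### A.9 Proof of Theorem 8

Use the parameters of Appendix A.8 with $C_{\mathcal P}=1$, and with $C_0$ and $\beta$ chosen below. Let $f$ depend only on $(x,y,z)\in\{\pm1\}^k$, where $k=a+2n$. Restrictions of halfspaces are halfspaces, so the other coordinates do not affect the optimum. In Construction 1, use the points of $\{\pm1\}^k$ as cells and set $M=x\otimes y\otimes z/(n\sqrt a)$.

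Step 5 is unchanged. So is the linearization in Step 3, because Rademacher sums are subgaussian. There are $2^{O(k^2)}$ halfspaces on $k$ bits. By Hoeffding's inequality and a union bound, with probability $0.99$ the rounding changes every correlation by $O(k2^{-k/2})$. This is $o(\varepsilon)$, since $k\ge B^4\ge L^8$.

For a halfspace $\ell$, let $\hat\ell=\mathbb E[\ell\cdot x\otimes y\otimes z]$. Then $\mathbb E[F_T\ell]=\langle T,\hat\ell\rangle/(n\sqrt a)$. Parseval's identity gives $\|\hat\ell-\hat\ell'\|\le\|\ell-\ell'\|_{L^2}$.

Halfspaces have VC dimension $O(k)$, so their $L^2$ covering numbers at scale $\alpha$ are at most $(C/\alpha)^{Ck}$. Dudley's inequality then gives $\mathbb E\sup_\ell|\langle W,\hat\ell\rangle|=O(\sqrt k)$ [Ver18, Ch. 8]. Enlarging $C_0$, we may assume
$$
\sup_\ell|\langle W,\hat\ell\rangle|\le C_0\sqrt n
$$
with probability at least $0.99$. This gives the null bound of Step 4.

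Under the alternative, put $s_1=\langle u,x\rangle$, $s_2=\langle\hat v,y\rangle$, $s_3=\langle\hat w,z\rangle$, and $\ell=-\mathrm{sign}(s_1+s_2+s_3)$. The largest coordinates of $u,\hat v,\hat w$ tend to zero in probability, and $\mathbb E(s_1s_2s_3)^2=1$. The Lindeberg central limit theorem and uniform integrability give, in probability over $u,v,w$,
$$
\mathbb E[s_1s_2s_3\ell]\longrightarrow-3^{-3/2}\,\mathbb E[\mathrm{He}_3(G)\,\mathrm{sign}\,G]=3^{-3/2}\sqrt{2/\pi}=:c'.
$$
Thus, with probability at least $0.95$, all the preceding events hold and
$$
(\eta/L)\,\mathbb E[F_T\ell]\ge\frac{\varepsilon\,(\beta c'/4-C_0)}{2C_0}.
$$
Choose $\beta$ so that the right side is at least $(\Gamma+1)\varepsilon$. A correct algorithm would then have advantage at least $1/3-0.1>1/10$, contradicting Step 5. ∎
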